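# Jumps in the Uncertainty of Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ji's proper brave induction prefers hypotheses that leave fewer answer sets. We study the number $u(n)$ of answer sets of a fixed function-free program over $n$ unnamed individuals. Suppose that disjunctive heads use only predicates of arity at most one, which holds in particular for normal programs. We prove that either $u(n)\ge n!/c^n$ for some $c$ and infinitely many $n$, or the exponential generating function of $u$ has a closed form made of finitely many nested exponentials. In the second case $u(n)$ is computable in time polynomial in $n$. Moreover, unless $u$ is eventually zero, the upper growth rate of $u(n)^{1/n}$ then belongs to an explicit well-ordered list, every member of which occurs. The same results hold for the labelled models of every first-order sentence, and of every counting monadic second-order sentence, over a finite relational signature. No closure under substructures is assumed. The dichotomy fails when binary predicates are allowed in disjunctive heads.

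**Keywords:** Brave induction · Answer set programming · Model counting · Monadic second-order logic · Permutation groups

## 1 Introduction

In brave induction, due to Sakama and Inoue [19], a hypothesis explains an observation if the observation holds in some answer set of the hypothesis and the background knowledge. Vague hypotheses pass this test easily. Ji [12] therefore regards competing answer sets as uncertainty about the world, and asks for constant-free hypotheses that leave as few of them as possible. A constant-free hypothesis applies to any number of individuals, so its uncertainty is a function of that number. This paper asks which functions can arise.

*Example 1.* Consider a class of $n$ students and four hypotheses, the first adapted from [12]:

- $H_1$: $\mathit{euro}(X)\vee \mathit{asia}(X)\vee \mathit{usa}(X)$;
- $H_2$: the students are divided into pairs;
- $H_3$: the students are divided into groups;
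- $H_4$: the students are linearly ranked.

The last three can be written as normal programs with one answer set for each arrangement. If $u(n)$ counts answer sets, then $u(n)^{1/n}$ is asymptotic to $3$, to $\sqrt{n/e}$ (for even $n$), to $n/(e\ln n)$, and to $n/e$, respectively. Could another hypothesis achieve $2.5$, or $n^{1/3}$, or $n/(\ln n)^2$?

We show that the answer is no for every program whose disjunctive heads contain only predicates of arity at most one. Such a program either has at least $n!/c^n$ answer sets for some $c$ and infinitely many $n$, or has a closed form for $u$ (Theorem 1). In the latter case, unless $u$ is eventually zero, there are positive integers $h,b,j$ with $\limsup_n u(n)^{1/n}/\lambda_{h,b,j}(n)=1$, where

$$
\lambda_{h,b,j}(n)=
\begin{cases}
\left(\dfrac ne\right)^{1-1/b}\left(\dfrac{j}{(b-1)!}\right)^{1/b} & \text{if } h=1,\\[3mm]
\dfrac ne\left(\dfrac{j}{b!\,\ln^{(h-1)}n}\right)^{1/b} & \text{if } h\ge 2,
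\end{cases}
\tag{1}
$$

and $\ln^{(i)}$ is the $i$-fold logarithm. Every triple occurs (Theorem 2). Both theorems also hold for the number of labelled models of an arbitrary relational sentence of first-order or counting monadic second-order logic. In contrast, disjunction over binary predicates can produce $n^{(\alpha+o(1))n}$ answer sets for every rational $\alpha\in(0,1)$ (Theorem 3).

Jumps in growth rates are known for classes closed under substructures [2, 3, 7, 14, 21]. Answer sets and models of sentences generally lack this closure, and our proof uses symmetry instead. If there are few answer sets, each has many automorphisms. We show that, up to a factor $c^n$, the automorphisms of any finite structure come from a nested family of interchangeable parts. Deleting surplus parts reduces all answer sets to finitely many, and reversing the deletions gives an exact count.

## 2 Preliminaries

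### 2.1 Answer Set Programming

A *program* $P$ is a finite set of function-free rules

$$A_1\vee\dots\vee A_k\leftarrow A_{k+1},\dots,A_l,\ \mathit{not}\,A_{l+1},\dots,\mathit{not}\,A_m .$$

Empty heads and nullary predicates are allowed, and variables range over all available constants. For a set $M$ of ground atoms, the *reduct* $P^M$ consists of the ground instances whose negated atoms all lie outside $M$, with those negated atoms dropped. The set $M$ is an *answer set* if it is a minimal model of $P^M$.

A program is *normal* if $k\le1$ in every rule. We call it *unary-disjunctive* if every rule with $k\ge2$ has only predicates of arity at most one in its head. Bodies and normal rules are unrestricted. This covers all normal programs. It also covers, under the minimal model semantics, all clausal theories whose non-Horn clauses have only unary positive literals.

### 2.2 Structures and Sentences

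Structures are finite and nonempty, and have a finite relational signature with arities at most $r$, where $r\ge1$. Classes of structures are closed under isomorphism. For a class $\mathcal K$, let $u(n)$ be the number of its members with domain $[n]=\{1,\dots,n\}$. Its exponential generating function is

$$
U(x)=\sum_{n\ge1}u(n)\frac{x^n}{n!}=\sum_{A}\frac{x^{|A|}}{|\mathrm{Aut}\,A|},
\tag{2}
$$

where $A$ ranges over the isomorphism types in $\mathcal K$.

Ground a program $P$ over its own constants and a set $V$ of further individuals. A set of ground atoms is then a structure on $V$, with one relation for each predicate and each way of filling some argument places with constants of $P$. We write $\mathcal K(P)$ for the class of answer sets as $V$ varies.

*Counting monadic second-order logic* (CMSO) extends first-order logic with equality by quantifiers over sets and by conditions $|Z|\equiv i \pmod m$. Elements can be represented by singletons. Hence every sentence is equivalent to a string of set quantifiers followed by a Boolean combination of first-order sentences and such conditions.

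For every first-order sentence there is a normal program whose answer sets on each domain correspond bijectively to the models of the sentence. It guesses each relation by two rules, defines equality by the fact $\mathit{eq}(X,X)$, evaluates subformulas by stratified rules, and enforces the sentence by a constraint.

### 2.3 Permutation Groups

We use three known results.

**Proposition 1 (Praeger and Saxl [18]).** *A primitive permutation group of degree $d$ that does not contain $\mathrm{Alt}(d)$ has order less than $4^d$.*

**Proposition 2 (from Theorem 5.2A in [9]).** *For $d\ge10$, every proper subgroup of $\mathrm{Alt}(d)$ of index less than $\binom d2$ is the stabilizer of a point.*

**Proposition 3 (Babai's Unaffected Stabilizers Theorem [1]).** *Let $G$ be a permutation group whose orbits have size at most $n_0$. Let $\varphi:G\to\mathrm{Alt}(d)$ be a surjective homomorphism with $d>\max\{8,2+\log_2n_0\}$. Call a point unaffected if $\varphi$ maps its stabilizer onto $\mathrm{Alt}(d)$. Then $\varphi$ maps the pointwise stabilizer of all unaffected points onto $\mathrm{Alt}(d)$.*

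## 3 Motivations

A solution $H$ of brave induction under background knowledge $B$ is *proper* if no other solution has a strictly smaller family of answer sets [12]. In particular, a solution with the least number of answer sets is proper. We keep $B$ and $H$ fixed and follow this number as individuals are added.

**Definition 1 (Uncertainty).** *The* uncertainty *of $H$ under $B$ is the function $u$ of the class $\mathcal K(B\cup H)$. A class is* tame *if, for every $c>0$, we have $u(n)<n!/c^n$ for all large $n$.*

Thus a class is tame exactly when $U$ is an entire function. Outside this range the count can be very irregular. For instance, a first-order sentence can describe a linear order with its arithmetic and assert that its size is prime. Then $u(n)$ is $n!$ for prime $n$ and $0$ otherwise.

*Example 2.* Divide the individuals into teams of exactly $b$, give each team one of $j$ colours, and arrange the teams in $h-1$ successively coarser partitions. This class is first-order definable. Its generating function results from applying $y\mapsto e^y-1$ to $jx^b/b!$ a total of $h$ times, so the class is tame. The counts for $H_1,H_2,H_3$ correspond to $(h,b,j)=(1,1,3),(1,2,1),(2,1,1)$.

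Our closed forms generalize this example.

**Definition 2 (Towers).** *Fix a period $p\ge1$. For $m\ge1$ let*

$$e_m(y)=\sum_{i\ge0}\frac{y^{m+ip}}{(m+ip)!}.$$

*A* tower *is a finite expression $q\,x^a\,e_{m_1}(y_1)\cdots e_{m_l}(y_l)$, where $q>0$ is rational, $a,l\ge0$ are integers with $a+l\ge1$, and the $y_i$ are towers. Its* height *is $0$ if $l=0$, and otherwise one more than the largest height of a $y_i$. Each $y_i$ of height $0$ is required to have the form $x^b/g$, with $g$ a divisor of $b!$.*

For $p=1$, the series $e_m(y)$ is $e^y$ without its first $m$ terms. Every tower is entire.

## 4 Interchangeable Individuals

### 4.1 Fans and Cells

**Definition 3 (Fans).** *Disjoint nonempty subsets $X,Y$ of a structure are* twins *if some automorphism of order two exchanges them and fixes all other points. Such an automorphism is a* swap. *A* fan *$F$ is a family of at least two pairwise disjoint sets, its* blocks, *any two of which are twins. Its* length *is $|F|$ and its* width *is the size of a block. The* local group *$L(X)$ consists of the automorphisms that fix every point outside $X$.*

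We will repeatedly use three observations.

**(F1)** Suppose that one member $X$ of a family of disjoint sets is a twin of all the others. Choosing a swap for each of them identifies every member with $X$. We call these identifications *coordinates*, and the set of copies of one point of $X$ a *column*. The chosen swaps generate all coordinatewise permutations of the members, so the family is a fan. Coordinatewise permutations are always understood to fix all other points.

**(F2)** If all even coordinatewise permutations of at least $r+2$ disjoint tuples are automorphisms, then so are the odd ones. Indeed, on any $r$ points an odd one agrees with an even one.

**(F3)** Let $A'$ arise from $A$ by deleting blocks of a fan $F$, leaving $F'$. Every set $S$ of at most $|F'|$ points is moved into $A'$ by an automorphism of $A$ that fixes $S\cap A'$ pointwise. To obtain it, swap the deleted blocks that meet $S$ with distinct retained blocks that miss $S$.

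**Definition 4 (Cells).** *A set $X$ is* prime *if every automorphism moving at most $2|X|$ points maps $X$ to itself or to a set disjoint from $X$. A fan is* prime *if its blocks are. A fan of width $b$ is* long *if its length is at least $(r+5)b$. A* cell *is a long prime fan to which no block can be added.*

If one block of a fan is prime, all are. So every long prime fan is contained in a cell.

**Lemma 1.** *Let $F$ be a long fan with given coordinates. Restricting its blocks to a suitable nonempty set of columns gives a long prime fan.*

*Proof.* Let $b$ be the width. Suppose that an automorphism $s$ moves at most $2b$ points, and that for some block $X$ both $I=X\cap sX$ and $J=X\setminus sX$ are nonempty. We show that the copies of $J$ form a fan with the inherited coordinates. The lemma then follows by induction on $b$.

Choose three blocks $X_1,X_2,X_3$ fixed pointwise by $s$, and write $x_i$ for the copy of $x\in X$ in $X_i$. Let $\sigma_i$ and $\sigma_{ij}$ be the coordinatewise swaps of $X,X_i$ and of $X_i,X_j$. Put $s_i=\sigma_is\sigma_i$. This map fixes $X_j$ pointwise for $j\ne i$. It sends $x_i$ to $(sx)_i$ if $sx\in X$, and to $sx\notin X_1\cup X_2\cup X_3$ otherwise.

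Let $w=s_1s_2$. If $sx\in X$, then $w(x_1)=(sx)_1$ and $w(x_2)=(sx)_2$. Otherwise $w(x_1)=sx$ and $w(x_2)=s_1(sx)$, and both lie outside $X_2\cup X_3$. Hence $\tau=w\sigma_{12}w^{-1}$ exchanges $y_1$ and $y_2$ for $y\in I$, fixes $y_2$ for $y\in J$, and fixes $X_3$ pointwise. Therefore

$$\tau\sigma_{23}\tau^{-1}=\prod_{y\in I}(y_1\ y_3)\prod_{y\in J}(y_2\ y_3).$$

Multiplying by $\sigma_{13}$ gives a coordinatewise 3-cycle of three copies of $J$. Its conjugates under coordinatewise permutations of $F$ generate all even permutations of the copies of $J$. Now apply (F2). ∎

**Lemma 2.** *Let $E,F$ be long prime fans of widths $a\le b$ whose unions meet. Then $E\cup F$ is a fan, or $\bigcup E$ lies inside one block of $F$.*

*Proof.* Fix coordinates on $E$, and let $X\in F$ meet $\bigcup E$. Since $X$ is prime, each coordinatewise swap of two blocks $Y,Y'\in E$ preserves $X$ or moves it off itself. In the latter case $X\subseteq Y\cup Y'$. Then $X$ cannot meet both blocks, since swapping $Y$ with a third block would contradict primeness. As $a\le b$, it follows that $X\in E$. If instead all these swaps preserve $X$, then $X\cap\bigcup E$ is a union of columns.

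Every column meets every block of $E$, so the same case applies to all blocks of $F$ that meet $\bigcup E$. In the first case $E\cup F$ is a fan by (F1).

In the second case at most $a$ blocks of $F$ meet $\bigcup E$. Let $X$ be one of them, and let $\sigma$ swap $X$ with a block that misses $\bigcup E$. For coordinatewise permutations $\pi,\pi'$ of $E$, the commutator $[\sigma\pi\sigma,\pi']$ acts as $[\pi,\pi']$ on the columns outside $X$ and fixes everything else. Commutators generate the alternating group. By (F2), exchanging two blocks of $E$ only in the columns outside $X$ is therefore an automorphism. Since $E$ is prime and $X$ contains a column, $X$ must contain all columns. ∎

Thus two distinct cells have disjoint unions, or one lies inside a block of the other. Automorphisms permute the cells.

**Lemma 3.** *Let $F$ be a fan of width $b$ in $A$. Let $A'$ arise by deleting blocks of $F$, leaving a long fan $F'$.*

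1. *A permutation of $A'$ moving at most $2b$ points is an automorphism of $A'$ if and only if its extension by the identity is an automorphism of $A$.*
2. *For subsets of $A'$ of size at most $b$, the twin relation, local groups and primeness are the same in $A'$ and in $A$.*
3. *$F$ is a cell of $A$ if and only if $F'$ is a cell of $A'$. In that case, the other cells of $A'$ of width at most $b$ are exactly the other cells of $A$ of width at most $b$ that do not lie inside a deleted block.*

*Proof.* (1) Let $s$ be such an automorphism of $A'$, extended by the identity, and let $\bar a$ be a tuple of at most $r$ points of $A$. By (F3), some automorphism $\pi$ moves $\bar a$ into $A'$ and fixes the points moved by $s$. Then $\pi$ commutes with $s$. So $\bar a$, $\pi\bar a$, $s\pi\bar a=\pi s\bar a$ and $s\bar a$ satisfy the same relations. The converse is immediate.

(2) This follows from (1), once we know that a witness $s$ to the non-primeness of $X$ in $A$ can be chosen to move only points of $A'$. Apply (F3) to $X$ together with the points moved by $s$, at most $3b$ points in all, and conjugate $s$.

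(3) By (2) and (F1), $F$ is prime exactly when $F'$ is, and the same sets can be added to both. This proves the first claim.

By Lemma 2, any other cell of $A$ of width at most $b$ is disjoint from $\bigcup F$ or lies inside one of its blocks. Unless that block is deleted, the cell lies in $A'$, and it is a cell there by (2). Conversely, any other cell $E'$ of $A'$ of width at most $b$ is a long prime fan of $A$. The cell $E$ containing it is neither $F$ nor inside a deleted block. So $E$ is a cell of $A'$, and $E=E'$. ∎

Deletion can be reversed. Given a long fan $F'$ of $A'$ with coordinates, adjoin new copies of a block. Declare a tuple to satisfy a relation if its image does under a coordinatewise permutation that moves it into $A'$. Two such images differ by a coordinatewise permutation of $F'$, so this is well defined. We call it *inflating* $F'$.

Every extension of $A'$ by further blocks of $F'$ has this form, because the coordinates extend by Lemma 3(1) and (F1). Thus inflation to a given length is unique up to an isomorphism fixing $A'$ pointwise.

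### 4.2 Large Automorphism Groups

**Lemma 4.** *For every $a\ge1$ there is $c_0$ with the following property. Every permutation group of degree $n$ and order greater than $c_0^n$ contains all even coordinatewise permutations of some $m\ge ab$ disjoint $b$-tuples of distinct points, for some $b\ge1$.*

*Proof.* For a permutation group $G$ on the $n$ points, let $\Phi(G)=\sum_O\sqrt{|O|}$, summed over its orbits. Then $0\le\Phi\le n$, and passing to a subgroup does not decrease $\Phi$. Splitting an orbit into $k\ge2$ orbits of size $f$ increases $\Phi$ by

$$(k-\sqrt k)\sqrt f\ \ge\ k\sqrt f/4. \tag{3}$$

Let $C\ge6$ be sufficiently large in terms of $a$. We claim that every nontrivial $G$ either satisfies the conclusion or has a proper subgroup $K$ with

$$\ln[G:K]\le C\,(\Phi(K)-\Phi(G)).$$

If $G$ does not satisfy the conclusion, neither do its subgroups. Iterating the claim then gives $|G|\le e^{Cn}$, which proves the lemma.

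Take a largest orbit of $G$. Partition it into $d\ge2$ sets of size $f_0$ that $G$ permutes primitively. Let $\varphi:G\to\mathrm{Sym}(d)$ be this action, $K$ its kernel, and $\Delta=\Phi(K)-\Phi(G)$. The orbit splits into $K$-orbits of equal size at most $f_0$, so $\Delta\ge d\sqrt{f_0}/4$ by (3). If $K$ is not as claimed, then

$$d\ln d\ \ge\ \ln|\varphi(G)|\ >\ C\Delta\ \ge\ Cd\sqrt{f_0}/4 .$$

Hence $d>e^{C/4}$ is large, $f_0<\ln^2d$, and $\varphi(G)\supseteq\mathrm{Alt}(d)$ by Proposition 1.

Put $G^+=\varphi^{-1}(\mathrm{Alt}(d))$, and consider the $G^+$-orbits on which $K$ is not transitive. There is at least one. Suppose that the $i$-th splits into $k_i$ orbits of $K$, each of size $f_i$. By (3),

$$\sum_i k_i\sqrt{f_i}\le4\Delta<d\ln d<\binom d2 .$$

The group $G^+/K\cong\mathrm{Alt}(d)$ permutes these $k_i$ orbits transitively. By Proposition 2, $k_i=d$ and the action is the natural one. Consequently $\sum_i\sqrt{f_i}<\ln d$. The union of these $G^+$-orbits thus consists of disjoint sets $X_1,\dots,X_d$ of size $b=\sum_if_i<\ln^2d$, which $G^+$ permutes according to $\varphi$.

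For every other point $z$, the group $K$ is transitive on the $G^+$-orbit of $z$. So $G^+_zK=G^+$, and $z$ is unaffected. All orbits have size at most $d\ln^2d$. By Proposition 3, the subgroup $N$ of $G^+$ fixing every point outside $\bigcup_i X_i$ maps onto $\mathrm{Alt}(d)$.

Choose a prime $\ell$ with $d/4\le\ell\le d/2$, so that $\ell>b$. Take two $\ell$-cycles in $\mathrm{Alt}(d)$ with exactly one common point. They generate the alternating group on their $2\ell-1$ points: their commutator is a 3-cycle, and its conjugates connect all these points.

Lift the two cycles to elements of $N$ whose orders are powers of $\ell$. As $b<\ell$, an element of $\ell$-power order acts trivially on every $X_i$ that it preserves. So each lift has order $\ell$ and moves only the $\ell$ sets in its cycle. Enumerate the common set, and transport the enumeration by the powers of each lift. Both lifts now act coordinatewise on $2\ell-1\ge ab$ tuples, and they generate all even permutations of these tuples. ∎

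**Proposition 4.** *There is $c_0$, depending only on $r$, such that every structure $A$ satisfies*

$$|\mathrm{Aut}\,A|\le c_0^{|A|}\prod_{F\text{ a cell of }A}|F|!\,.$$

*Proof.* Take $c_0$ from Lemma 4 with $a=r+5$. There are $\prod_F|F|!$ ways to choose a linear order of the blocks in every cell, and $\mathrm{Aut}\,A$ acts on these choices. It suffices to show that the stabilizer $G$ of one choice has order at most $c_0^{|A|}$.

Otherwise, Lemma 4 and (F2) give a long fan whose even coordinatewise permutations lie in $G$. By Lemma 1, some set of its columns gives a long prime fan, which is contained in a cell $F$. An element of $G$ cyclically permutes three blocks of $F$. It maps $F$ to itself by Lemma 2, but it cannot preserve the order on $F$. This is a contradiction. ∎

### 4.3 Pumping

Fix integers $T\ge r+5$, $Q\ge1$ and $p\ge1$. Let $\nu(X)$ be the number of orbits of $L(X)$ on the colourings $X\to[Q]$. For a fan $F$ with a block $X$ of size $b$, put

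$$g(F)=|L(X)|,\qquad t(F)=T\,b\,\nu(X).$$

Neither value depends on the chosen block.

**Definition 5 (Pumpable classes).** *A fan $F$ is* large *if $|F|\ge t(F)$. Deleting $p$ of its blocks is* admissible *if $|F|\ge t(F)+p$. A class is* $(T,Q,p)$-pumpable *if admissible deletions preserve both membership and non-membership.*

Large fans are long. For fixed parameters, pumpable classes are closed under Boolean operations.

**Lemma 5.** *Let $\mathcal K^+$ be a $(T,Q,p)$-pumpable class of structures $(A,Z)$, where $Z$ is a unary relation. Then the class of all $A$ such that $(A,Z)\in\mathcal K^+$ for some $Z$ is $(T+p,2Q,p)$-pumpable.*

*Proof.* Let $A'$ arise from $A$ by a deletion that is admissible for the new parameters, from a fan $F$ of width $b$. Use coordinates to identify all blocks with a retained block $X$. By Lemma 3, the group $L=L(X)$ is the same in $A$ and $A'$.

For each orbit $\omega$ of $L$ on the subsets of $X$, let $\nu_\omega$ be the number of orbits on $Q$-colourings of the stabilizer of a member of $\omega$. Then $\sum_\omega\nu_\omega$ is the number of orbits of $L$ on $2Q$-colourings.

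Given a subset $Z$ of $A$ or of $A'$, assign to each block the orbit $\omega$ of its intersection with $Z$, and call this its type. Blocks of the same type are twins in the expanded structure, as one sees by conjugating their swap with a suitable local automorphism. In that structure they have $\nu$-value $\nu_\omega$. Both $A$ and $A'$ contain at least $(T+p)b\sum_\omega\nu_\omega$ blocks. So some type $\omega$ has at least $Tb\nu_\omega+p$ blocks.

If $(A,Z)\in\mathcal K^+$, delete $p$ blocks of this type. The result lies in $\mathcal K^+$ and expands a copy of $A'$. If $(A',Z)\in\mathcal K^+$, extend $Z$ so that the $p$ missing blocks have this type. Deleting them again is admissible, so the resulting expansion of $A$ lies in $\mathcal K^+$. ∎

**Proposition 5.** *The class of models of a CMSO sentence is pumpable for suitable parameters. So is $\mathcal K(P)$ for every unary-disjunctive program $P$, with $p=1$.*

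*Proof.* Let $A'$ arise from $A$ by an admissible deletion, with $T\ge k$. A first-order formula with at most $k$ variables has the same value in $A$ and $A'$ at all parameters from $A'$. This follows by induction, since (F3) moves any existential witness into $A'$ while fixing the parameters. Moreover, a unary relation meets all blocks in equally many points, so its size modulo $p$ is unchanged. Take $p$ to be a common multiple of the moduli in the sentence. The first claim now follows from the normal form in Section 2.2, Lemma 5 and Boolean closure.

Let $P$ have at most $k$ variables per rule. For an interpretation $M$ and a set $Z$ of ground atoms of arity at most one, let $\mathrm{cl}(M,Z)$ be the closure of $Z$ under the instances in $P^M$ of the rules with one head atom. A model $M$ of $P$ fails to be an answer set if and only if, for some $Z$,

$$\mathrm{cl}(M,Z)\text{ is a model of }P^M\text{ and }\mathrm{cl}(M,Z)\subsetneq M. \tag{4}$$

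Indeed, given a model $N\subsetneq M$ of $P^M$, let $Z$ consist of its atoms of arity at most one. Then $Z\subseteq\mathrm{cl}(M,Z)\subseteq N$, so the closure also satisfies the constraints and the disjunctive rules. The other direction is immediate.

Consider an admissible deletion in the structure $(M,Z)$, with $T\ge k$. Each stage of the closure is invariant under automorphisms. By (F3), a rule instance deriving an atom of the smaller structure can be moved into that structure without changing its head. By induction on stages, the closure in the smaller structure is the restriction of the closure in the larger one.

Every rule instance and every atom can also be moved into the smaller structure by an automorphism. Hence (4) and the condition $M\models P$ define $(T,1,1)$-pumpable classes. The set $Z$ consists of finitely many unary relations and finitely many truth values. Lemma 5 and Boolean closure finish the proof. ∎

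## 5 Rates of Uncertainty

### 5.1 Closed Forms

Keep $T,Q,p$ fixed. A structure is *$b$-reduced* if every cell $F$ of width at most $b$ satisfies $|F|<t(F)+p$. It is *reduced* if this holds for all $b$.

**Lemma 6.** *There is $c$ such that every reduced structure $R$ satisfies $|\mathrm{Aut}\,R|\le c^{|R|}$.*

*Proof.* Let $X$ be the whole domain or a block of a cell. Put $\mu(X)=\nu(X)\prod_E|E|!$, where $E$ ranges over all cells inside $X$. Let $E_1,\dots,E_l$ be the outermost such cells, $d_i$ their lengths, $Y_i$ a block of $E_i$, and $X_0$ the set of points of $X$ in none of them.

Up to $L(X)$, a colouring of $X$ is determined by its restriction to $X_0$ and, for each $i$, the multiset of orbits of the colourings of the blocks of $E_i$. Therefore

$$\nu(X)\le Q^{|X_0|}\prod_i\binom{d_i+\nu(Y_i)-1}{d_i}\le Q^{|X_0|}\prod_i\frac{(d_i+\nu(Y_i))^{d_i}}{d_i!}.$$

Since $R$ is reduced, $d_i+\nu(Y_i)\le S|Y_i|\nu(Y_i)$, where $S=T+p+1$. Thus

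$$\mu(X)\le Q^{|X_0|}\prod_i\bigl(S\,|Y_i|\,\mu(Y_i)\bigr)^{d_i}.$$

Unfolding this inequality from the whole domain gives $\prod_F|F|!\le Q^{|R|}\prod_Y(S|Y|)$, where $F$ ranges over all cells and $Y$ over all their blocks.

Distribute $\ln(S|Y|)\le\sqrt{S|Y|}$ equally among the points of $Y$. The blocks containing a given point form a chain in which sizes at least double. So each point receives at most $\sqrt S\sum_{i\ge0}2^{-i/2}<4\sqrt S$. By Proposition 4, we may take $c=c_0Qe^{4\sqrt S}$. ∎

For a $(b-1)$-reduced structure $A$, let $\rho_b(A)$ result from making as many admissible deletions as possible in each cell of width $b$. These cells have disjoint unions, so the result is unique up to isomorphism. It is $b$-reduced by Lemma 3. Every structure is $0$-reduced, so applying $\rho_1,\rho_2,\dots$ in turn ends in a reduced structure $\rho(A)$.

**Lemma 7.** *For every reduced $R$, the sum of $x^{|A|}/|\mathrm{Aut}\,A|$ over the isomorphism types $A$ with $\rho(A)\cong R$ is a tower.*

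*Proof.* **Reversing one stage.** Let $A'$ be $b$-reduced, and let $F_1,\dots,F_l$ be its large cells of width $b$. Write $m_i=|F_i|$ and $g_i=g(F_i)$. For a vector $\mathbf d$ with $d_i\in\{m_i,m_i+p,\dots\}$, let $A'[\mathbf d]$ result from inflating each $F_i$ to length $d_i$.

By Lemma 3, the cells of width at most $b$ in $A'[\mathbf d]$ are the inflated cells, the other such cells of $A'$, and the cells inside new blocks. Those of the last kind are images under swaps of cells inside old blocks. All values of $g$ and $t$ are preserved. Hence $A'[\mathbf d]$ is $(b-1)$-reduced and $\rho_b(A'[\mathbf d])\cong A'$. By uniqueness of inflation, every $(b-1)$-reduced $A$ with $\rho_b(A)\cong A'$ is isomorphic to some $A'[\mathbf d]$.

Fix such an $A$. We claim that

$$\frac1{|\mathrm{Aut}\,A|}=\frac1{|\mathrm{Aut}\,A'|}\sum_{\mathbf d:\ A'[\mathbf d]\cong A}\ \prod_i\frac{m_i!}{d_i!\,g_i^{\,d_i-m_i}}. \tag{5}$$

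The summands are equal, since the multiset of triples $(d_i,m_i,g_i)$ is determined by $A$. Let $N$ be their number. There are $N|\mathrm{Aut}\,A|$ pairs $(\mathbf d,f)$ in which $f:A'[\mathbf d]\to A$ is an isomorphism.

We count these pairs a second way. The set $f(A')$ is chosen by selecting the retained blocks of $A$, in $\prod_i\binom{d_i}{m_i}$ ways. There are $|\mathrm{Aut}\,A'|$ isomorphisms from $A'$ onto it. Each determines $\mathbf d$, and each extends by uniqueness of inflation. The number of extensions is the number of automorphisms of $A$ fixing $f(A')$ pointwise.

Such automorphisms preserve each inflated cell and can permute its remaining blocks arbitrarily. Suppose that one of them, $\gamma$, preserves every remaining block. Let $\sigma$ swap a remaining block $Y$ with a retained block $X$ of the same cell. Then $\gamma\sigma\gamma^{-1}\sigma$ agrees with $\gamma$ on $Y$ and is the identity outside $X\cup Y$. We can choose $X$ to avoid any given $r$ points. So $\gamma|_Y$, extended by the identity, is itself an automorphism. Thus $\gamma$ is a product of elements of the local groups, and the number of extensions is $\prod_i(d_i-m_i)!\,g_i^{\,d_i-m_i}$. Comparing the two counts proves (5).

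**Reversing all stages.** For each large cell $F$ of width $a\le b$ in a $b$-reduced structure, with length $m$, define by recursion on the width

$$y_F=\frac{x^a}{g(F)}\prod_Ev_E,\qquad v_F=\sum_{d\in\{m,m+p,\dots\}}\frac{m!}{d!}\,y_F^{\,d-m}. \tag{6}$$

Here $E$ ranges over all large cells inside one block of $F$. The choice of block is irrelevant.

Let $W_b(A')$ be the sum of $x^{|A|}/|\mathrm{Aut}\,A|$ over the isomorphism types with $\rho_b\cdots\rho_1(A)\cong A'$. We show by induction on $b$ that

$$W_b(A')=\frac{x^{|A'|}}{|\mathrm{Aut}\,A'|}\prod_Fv_F, \tag{7}$$

where $F$ ranges over the large cells of $A'$ of width at most $b$. The case $b=0$ is trivial. For the step, sum the formula for $W_{b-1}(A)$ over the $(b-1)$-reduced types $A$ with $\rho_b(A)\cong A'$, and substitute (5). Each new block of $F_i$ contributes $x^b/g_i$ times the factors $v_E$ of the large cells inside it, which is $y_{F_i}$. Summing over $d_i$ gives $v_{F_i}$, and (7) follows.

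If the last stage that changes a structure $A$ is $b$, then $\rho(A)$ has a cell of width $b$, so $b\le|\rho(A)|$. The sum in the lemma is therefore $W_{|R|}(R)$.

**The form of the sum.** For a large cell $F$ of width $a$ and length $m$, (6) gives

$$x^{am}\,v_F\prod_Ev_E=(g(F)\,y_F)^m\,v_F=m!\,g(F)^m\,e_m(y_F),$$

where $E$ now ranges over the large cells inside all blocks of $F$. Grouping factors by outermost large cells shows, by induction on width, that every $y_F$ is a tower, and then that $W_{|R|}(R)$ is a tower. If $y_F$ has height $0$, it equals $x^a/g(F)$, and $g(F)$ divides $a!$. ∎

**Theorem 1.** *Let $\mathcal K$ be the class of answer sets of a unary-disjunctive program, or the class of finite models of a CMSO sentence over a finite relational signature. Exactly one of the following holds:*

- *there is $c$ such that $u(n)\ge n!/c^n$ for infinitely many $n$;*
- *$U(x)$ is a finite, possibly empty, sum of towers. For programs, the period is $1$.*

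*Proof.* Choose $T,Q,p$ by Proposition 5 and $c$ by Lemma 6. If $\mathcal K$ contains reduced structures of infinitely many sizes $n$, each of them has at least $n!/c^n$ copies on $[n]$.

Otherwise $\mathcal K$ contains only finitely many reduced structures up to isomorphism. By pumpability, $A\in\mathcal K$ if and only if $\rho(A)\in\mathcal K$. Then (2) and Lemma 7 give the second case. The cases are exclusive because towers are entire. ∎

**Corollary 1.** *For each fixed tame class as in Theorem 1, $u(n)$ is computable in time polynomial in $n$.*

*Proof.* Evaluate the finitely many towers as power series truncated at degree $n$. This takes polynomially many arithmetic operations. By induction on the expression, each tower $y$ has a positive integer $D$ such that $y(Dx)$ has integer coefficients in the basis $x^i/i!$. These coefficients are at most $D^i\,i!\,y(1)$, so the numbers involved have polynomial length. ∎

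### 5.2 The List of Rates

**Theorem 2.** *Let $\mathcal K$ be a tame class as in Theorem 1. Either $u(n)=0$ for all large $n$, or there are unique positive integers $h,b,j$ with*

$$\limsup_{n\to\infty}\frac{u(n)^{1/n}}{\lambda_{h,b,j}(n)}=1 .$$

*Every triple is attained by a first-order sentence and by a constant-free normal program.*

*Proof.* As $y\to+\infty$ we have $e_m(y)\sim e^y/p$. So a tower $y$ of height $h\ge1$, with arguments $y_i$, satisfies $\ln y=\sum_iy_i+O(\ln x)$ as $x\to+\infty$. It follows by induction that

$$\ln^{(h)}y\sim\frac{j}{b!}\,x^b \tag{8}$$

for some positive integers $b,j$. For $h=1$, the right side is the leading term of a sum of terms $x^{b_i}/g_i$ with $g_i\mid b_i!$. For $h\ge2$, use $\ln^{(h)}y\sim\max_i\ln^{(h-1)}y_i$.

A finite sum of towers lies within a constant factor of their maximum. So, unless $U$ is a polynomial, (8) holds for $U$ with some $h,b,j$. Put $\alpha=j/b!$ and $a_n=u(n)/n!$.

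For $h=1$, the classical formula for the type of an entire function [6, Chapter 2] gives $\limsup_n n\,a_n^{b/n}=eb\alpha$.

For $h\ge2$, put $\ell_n=\ln^{(h-1)}n$. We verify the analogous formula $\limsup_n\ell_na_n^{b/n}=\alpha$, which goes back to Sato [20]. Let $\alpha'>\alpha$ and $x=(\ell_n/\alpha')^{1/b}$. Then $\ln U(x)=o(n)$ by (8), and $a_n\le U(x)/x^n$ gives $\ell_na_n^{b/n}\le\alpha'+o(1)$.

Conversely, suppose that $\ell_na_n^{b/n}\le\alpha'$ for all large $n$, where $\alpha'<\alpha''<\alpha$. For large $x$, define $N$ by $\ln^{(h-1)}N=\alpha''x^b$. For $n\ge N$ we have $a_nx^n\le(\alpha'/\alpha'')^{n/b}$, and the earlier terms sum to at most $U(1)x^N$. Hence $\ln^{(h)}U(x)\le(\alpha''+o(1))x^b$, which contradicts (8).

Since $(n!)^{1/n}\sim n/e$, these formulas give (1). If one triple precedes another lexicographically, the ratio of their functions $\lambda$ has a limit below $1$. This gives uniqueness. Example 2 and the translation in Section 2.2 realize every triple. ∎

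The limit superior cannot be replaced by a limit, as $H_2$ shows. When $h=b=1$, each tower is a monomial times at most $j$ factors $e_m(x)$, so $u(n)\le n^{O(1)}j^n$. Hence growth such as $2^{\sqrt n}$ or $n^{\log n}$ is also impossible.

The lexicographic order on triples is a well-order. Place eventually zero uncertainty below all triples and non-tame uncertainty above them. Optimization of hypotheses across all domain sizes then has a solution in the following sense.

**Corollary 2.** *Fix $B$ and a set of hypotheses $H$ such that each $B\cup H$ is unary-disjunctive. If one of them has tame uncertainty, then one of them has the least rate.*

For example, the set may consist of all such hypotheses that bravely cover a given observation for every $n$.

### 5.3 Binary Disjunction

The restriction on disjunctive heads is sharp. The following construction uses the saturation technique of Eiter and Gottlob [10].

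**Theorem 3.** *For every rational $\alpha\in(0,1)$ there is a constant-free program, with only binary predicates in its disjunctive heads, such that*

$$u(n)=\sum_{1\le s<\alpha n}\frac{n!}{(n-s)!}=n^{(\alpha+o(1))n}.$$

*Proof.* Write $\alpha=a/(a+a')$ with positive integers $a,a'$. By Section 2.2, there is a normal program $P_0$ whose answer sets correspond bijectively to the linear orders on nonempty sets $S$ of individuals. Let it also define $\mathit{in}$ and $\mathit{out}$ for $S$ and its complement, $\mathit{first}$, $\mathit{next}$ and $\mathit{last}$ for the order, and $\mathit{neq}$ for inequality. Add the following rules with new head predicates, for $i,i'\in[a]$ and $j\in[a']$:

$$
\begin{aligned}
m_{ij}(X,Y)\vee\bar m_{ij}(X,Y)&\leftarrow \mathit{out}(X),\mathit{in}(Y),\\
\mathit{miss}_i(X,Y)&\leftarrow \mathit{first}(Y),\bar m_{i1}(X,Y),\dots,\bar m_{ia'}(X,Y),\\
\mathit{miss}_i(X,Z)&\leftarrow \mathit{miss}_i(X,Y),\mathit{next}(Y,Z),\bar m_{i1}(X,Z),\dots,\bar m_{ia'}(X,Z),\\
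w&\leftarrow \mathit{miss}_i(X,Y),\mathit{last}(Y),\\
w&\leftarrow m_{ij}(X,Y),m_{ij}(X',Y),\mathit{neq}(X,X'),\\
w&\leftarrow m_{ij}(X,Y),m_{i'j}(X',Y)\qquad(i\ne i'),\\
m_{ij}(X,Y)&\leftarrow w,\mathit{out}(X),\mathit{in}(Y),\\
\bar m_{ij}(X,Y)&\leftarrow w,\mathit{out}(X),\mathit{in}(Y),\\
&\leftarrow\mathit{not}\,w .
\end{aligned}
$$

By the splitting set theorem [16], an answer set consists of an answer set of $P_0$ and, over it, a minimal model of the added positive rules that contains $w$. The only candidate is the closure $N$ of $\{w\}$ under the non-disjunctive rules. It is a model, and it is minimal exactly when it contains no model without $w$.

In a model without $w$, each pair $(X,i)$ with $X\notin S$ has some $(Y,j)\in S\times[a']$ with $m_{ij}(X,Y)$, and no two pairs share the same $(Y,j)$. This gives an injection $([n]\setminus S)\times[a]\to S\times[a']$. Conversely, given such an injection, let $m$ be its graph and $\bar m$ the complement, and derive the $\mathit{miss}$ atoms. This gives a model inside $N$ without $w$.

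So an answer set of $P_0$ extends if and only if $a(n-|S|)>a'|S|$, that is, $|S|<\alpha n$. The extension is then unique, which proves the exact formula. For large $n$ the sum lies between $(\lceil\alpha n\rceil-1)!$ and $n^{\alpha n+1}$. ∎

For $\alpha=1/3$ this class is tame, but its rate is not in (1). Thus no unary-disjunctive program has the same number of answer sets for all $n$, whatever auxiliary predicates it uses. This separation needs no assumption from complexity theory.

## 6 Related Work

Ji [12] compares hypotheses by inclusion of their answer sets over a fixed domain. Law, Russo and Broda [15] study the complexity and generality of learning answer set programs. Cholewiński and Truszczyński [8] and Lonc and Truszczyński [17] bound the maximum number of answer sets of propositional programs. Here the program is fixed and the domain grows.

The closest results concern *hereditary* classes, that is, classes closed under substructures. Scheinerman and Zito [21] and Balogh, Bollobás and Weinreich [2, 3] found jumps for hereditary classes of graphs, including the exponents $1-1/b$ and a jump to the Bell numbers. Laskowski and Terry [14] extended the jumps below $n^{(1-o(1))n}$ to all finite relational languages. Bodor, Braunfeld and Hanson [7] identified the threshold $n!/c^n$ for hereditary graph classes and for $\omega$-categorical structures. In the $\omega$-categorical case they use iterated wreath products, which go back to Lachlan's classification [13], and the nested exponentials that count their orbits. Our nested cells are a finite counterpart of that picture.

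Theorems 1 and 2 replace heredity by definability. They cannot be obtained just by closing a class under substructures, because this closure need not preserve tameness. For the tame classes of Theorem 3, the closure contains expansions of all finite linear orders. On the other hand, the cited hereditary results give lower bounds for all large $n$, which are false in our setting.

Blatter and Specker [5] proved that model counts of monadic second-order sentences with relations of arity at most two are eventually periodic modulo every integer. Beame et al. [4] exhibited a first-order sentence whose model counting problem is $\#\mathrm P_1$-complete. Corollary 1 shows that slow growth alone makes counting tractable, for every arity and every number of variables.

Deleting repeated parts while preserving a sentence is a standard technique, used for example by Gajarský and Hliněný [11] on trees of bounded height. There the tree is given, whereas Proposition 4 extracts the nested parts from the size of the automorphism group. The commutator arguments follow classical ones of Jordan and Bochert, and Lemma 4 relies on the theorem that Babai [1] proved for graph isomorphism testing.

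## 7 Conclusion

For unary-disjunctive programs and CMSO sentences, we have shown that a count which eventually stays below $n!/c^n$ for every $c$ has a closed form and is computable in polynomial time. Its possible upper rates form an explicit well-ordered list. Binary disjunction destroys the dichotomy.

The results concern fixed background knowledge, and they do not provide a procedure for deciding which case of Theorem 1 holds. The programs of Theorem 3 use default negation. We leave open whether the dichotomy holds for the minimal models of clausal theories with disjunction over predicates of arbitrary arity.
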